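# Accelerated Gossip over Directed Graphs using One Edge at a Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Training data are often spread over devices that can talk only to their neighbours. A link may work in one direction only, and few links are active at any moment. We ask how fast such a network can solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

where $f_i$ is known only to node $i$ and is $L$-smooth and $\sigma$-strongly convex. We write $\kappa=L/\sigma$ and denote the minimizer by $x^*$.

Islamov [2022] studies this problem for a balanced asymmetric gossip matrix $\mathbf A$. For averaging, his method DiPGD needs $\mathcal O(\mu^{-1}\log\frac1\varepsilon)$ synchronous rounds, where $\mu$ is the strong monotonicity constant of $\mathbf A$ (Theorem 4.3 there). Its stochastic version activates a whole directed cycle at each step (Theorem 4.7). For (1), linear convergence is proved under an assumption that may fail unless $\kappa$ is small (Theorems 5.3 and 5.5). A directed counterpart of Chebyshev acceleration is left open.

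We obtain unconditional, accelerated rates in a weaker communication model: each event sends **one vector over one random directed edge, with no reply**. The table omits a factor $\log\frac1\varepsilon$, and $|E|$ is the number of edges.

| Method | Communication | Time for (1) | Messages per unit time |
|---|---|---|---|
| DiP2GD [Islamov, 2022] | all edges | conditional | $\lvert E\rvert$ |
| ADOM+ [Kovalev et al., 2021] | all edges | $\mathcal O(\sqrt\kappa/\mu)$ | $\lvert E\rvert$ |
| Theorems 4.2 and 5.1 | one edge | $\mathcal O(\sqrt\kappa/\gamma)$ | $\le n$ |
| Theorems 4.5 and 5.1 | one edge | $\tilde{\mathcal O}(\Lambda\sqrt\kappa/g)$ | $\le n$ |

Here $\gamma\ge\mu$ is the smallest nonzero singular value of $\mathbf A$, and it can be of order $\sqrt\mu$. The number $g\ge\gamma/2$ is the value at $-\gamma$ of the Green function of a set enclosing the numerical range of $\mathbf A$. It reduces to the Chebyshev rate $\sqrt\gamma$ on undirected graphs. The constant $\Lambda$ is at most $8$ on every regular digraph with uniform rates. On a family of directed rings we prove a lower bound that matches these rates, up to logarithms in the case of $g$.

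## 2 Literature overview

On undirected graphs, Chebyshev acceleration gives the optimal synchronous complexity [Scaman et al., 2017]. ADOM+ [Kovalev et al., 2021] accepts asymmetric balanced matrices and needs $\mathcal O(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds, with $\chi=2/\mu$ in our setting. This is the best published guarantee that we know for (1) on a general balanced digraph. Recent work on broadcast networks [Liang et al., 2025] relaxes the assumptions on the graph but does not accelerate communication.

Randomized gossip was accelerated by Even et al. [2021], and Nabli and Oyallon [2023] did the same for (1) with primal gradients. Both works need a two-way exchange on the active edge.

Exact averaging with one-way messages is possible through push-sum [Kempe et al., 2003, Bénézit et al., 2010] or surplus variables [Cai and Ishii, 2012]. These are the closest works to ours in terms of the model. We know of no earlier one-way method with a general rate better than order $\mu$.

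Several of our ingredients are borrowed. Row- and column-stochastic steps are combined in push–pull methods [Xin and Khan, 2018, Pu et al., 2021]. The singular value gap is known to govern time averages of Markov chains [Chatterjee, 2023, Eberle and Lörler, 2026]. Conformal maps and Green functions are classical tools for nonsymmetric linear systems [Niethammer and Varga, 1983, Driscoll et al., 1998]. Those iterations multiply by the whole matrix. Our contribution is to show that the rates $\gamma$ and $g$ survive when the matrix is replaced by a single random directed edge.

## 3 One-way communication model

Each directed edge $e=(i,j)$ fires at the times of an independent Poisson process of rate $a_e=a_{ij}>0$. We put $a_{ij}=0$ for non-edges and for $i=j$. When $(i,j)$ fires, node $i$ sends one vector to node $j$, and both may update their own memory. Nodes share a clock and the parameters of the method. They have no identifiers and no per-neighbour memory.

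**Assumption 3.1.** *The graph is strongly connected, $n\ge2$, and $\sum_ja_{ij}=\sum_ja_{ji}\le1$ for all $i$.*

Thus each node sends at most one vector per unit of time on average.

### 3.1 The gossip matrix and its two gaps

Define $(\mathbf Ax)_j=\sum_ia_{ij}(x_j-x_i)$. This is a balanced gossip matrix with nonpositive off-diagonal entries, the sign pattern of the example in Islamov [2022, Section 3.1]. Let $\mathbf J=\frac1n\mathbb 1\mathbb 1^\top$ and $\Pi=\mathbf I-\mathbf J$. By balance,

$$D(x):=\sum_{i,j}a_{ij}|x_i-x_j|^2=2\operatorname{Re}\langle x,\mathbf Ax\rangle\le4\|x\|^2,\qquad x\in\mathbb C^n .$$

For a matrix, $D$ is summed over columns. Taking minima over unit vectors $x\perp\mathbb 1$, set

$$\mu=\min\tfrac12D(x),\qquad \gamma=\min\|\mathbf Ax\|.$$

Cauchy–Schwarz gives $\|\mathbf Ax\|^2\le D(x)$, so

$$\mu\le\gamma\le\sqrt{2\mu}\le 2.\tag{2}$$

If the busiest node has rate $1$, the co-coercivity constant of $\mathbf A$ lies in $[1,2]$. The rate guaranteed for DiPGD is then of order $\mu$.

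## 4 Pulling and then pushing is enough

### 4.1 Pure averaging case

For an edge $e=(i,j)$ define

$$\mathbf P_e=e_j(e_j-e_i)^\top,\qquad \mathbf Q_e=(e_i-e_j)e_i^\top .$$

By balance, $\sum_ea_e\mathbf P_e=\sum_ea_e\mathbf Q_e=\mathbf A$. The *pull* step $\mathbf I-\alpha\mathbf P_e$ and the *push* step $\mathbf I-\alpha\mathbf Q_e$ each need only the message $x_i$ from $i$ to $j$. Pulling preserves consensus but moves the mean. Pushing preserves the mean but destroys consensus. This is the obstacle that led Islamov [2022] to sample cycles, and the next lemma removes it.

**Lemma 4.1.** *Let $\mathbf R,\mathbf C$ be independent random matrices with $\mathbf R\mathbb 1=\mathbb 1$, $\mathbb 1^\top\mathbf C=\mathbb 1^\top$ and, for all $x$,*

$$\mathbb E\|(\mathbf R-\mathbf J)x\|^2\le\tfrac1{25}\|x\|^2,\qquad \mathbb E\|(\mathbf C-\mathbf J)x\|^2\le\tfrac1{25}\|x\|^2.\tag{3}$$

*Then $\mathbf W=\mathbf R+\mathbf C(\mathbf I-\mathbf R)$ satisfies*

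$$\mathbf W\mathbb 1=\mathbb 1,\qquad \mathbb 1^\top\mathbf W=\mathbb 1^\top,\qquad \mathbb E\|\Pi\mathbf Wx\|^2\le\tfrac14\|\Pi x\|^2.\tag{4}$$

*Proof.* The two identities follow from $\mathbf I-\mathbf W=(\mathbf I-\mathbf C)(\mathbf I-\mathbf R)$. With $\mathbf R'=\mathbf R-\mathbf J$ and $\mathbf C'=\mathbf C-\mathbf J$, the same formula gives

$$\Pi\mathbf W=\mathbf W-\mathbf J=\Pi\mathbf R'+\mathbf C'\Pi-\mathbf C'\mathbf R'.$$

We may replace $x$ by $\Pi x$. Minkowski's inequality and independence then bound the root mean square by $(\frac15+\frac15+\frac1{25})\|\Pi x\|\le\frac12\|\Pi x\|$. □

Let $\mathbf R_t$ be the ordered product of the pull steps of the edges firing in $[0,t]$. Let $\mathbf C_t$ be the corresponding product of push steps in a later time interval. Set

$$\mathbf R=\frac1T\int_0^T\mathbf R_t\,dt,\qquad \mathbf C=\frac1T\int_0^T\mathbf C_t\,dt .$$

One iteration of **O**ne-**W**ay **G**ossip (OWG) pulls for time $T$ to obtain $\mathbf Rx$, pushes the residual $x-\mathbf Rx$ for time $T$, and adds the two results. Each node stores $\mathcal O(1)$ vectors. Vector inputs are treated coordinatewise.

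### 4.2 Convergence analysis of OWG

**Theorem 4.2.** *Let Assumption 3.1 hold, and take $\alpha=1/101$ and $T=2020/\gamma$. Then one iteration of OWG satisfies (4). Hence the iterates keep the mean exactly and*

$$\mathbb E\|x^k-\mathbf Jx^0\|^2\le4^{-k}\|x^0-\mathbf Jx^0\|^2.\tag{5}$$

*Proof.* An exact identity between the second moments of pushing and pulling shows that both have small variance at all times. See Appendix A. □

Averaging therefore takes $\mathcal O(\frac n\gamma\log\frac1\varepsilon)$ messages in expectation, compared with $\mathcal O(\frac{|E|}\mu\log\frac1\varepsilon)$ for DiPGD.

### 4.3 Accelerated OWG

Chebyshev acceleration uses the fact that the spectrum lies in an interval. We replace the interval by a planar set. From now on, inverses and resolvents are taken on $\mathbb 1^\perp$.

**Assumption 4.3.** *The set $\Sigma\subset\mathbb C$ is compact, connected, symmetric about the real axis, and has connected complement. It satisfies $[0,1]\subseteq\Sigma\subseteq\{|z-1|\le1\}$. For some $M\ge1$,*

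$$\|(z\mathbf I-\mathbf A)^{-1}\|\le M/\operatorname{dist}(z,\Sigma)\qquad\text{for all }z\notin\Sigma .$$

This does not restrict the network. Since $\mathbf I-\mathbf A$ is doubly stochastic, the convex hull of $[0,1]$ and the numerical range of $\mathbf A$ always qualifies, with $M=1$. If $\mathbf A$ is normal, $M=1$ holds as soon as $\Sigma$ contains the spectrum.

Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus(-\Sigma)$, with $\lim_{w\to\infty}\Psi(w)/w>0$. Define $g>0$ by

$$\Psi(e^g)=\gamma .\tag{6}$$

Thus $g$ is the Green function of $\mathbb C\setminus\Sigma$ at $-\gamma$, and it grows as $\Sigma$ shrinks. The full disc gives $g=\log(1+\gamma)$, and the interval $[0,1]$ gives $\cosh g=1+2\gamma$. Hence $\gamma/2\le g\le3$. For undirected graphs we may take $\Sigma=[0,2]$, which gives $g=\Theta(\sqrt\gamma)$.

The effect of sampling is measured by the smallest $\Lambda\ge1$ such that

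$$|u_j|^2\le\Lambda\|u\|\,D(u)^{1/2}\qquad\text{for all }j\text{ and all }u\perp\mathbb 1.\tag{7}$$

**Lemma 4.4.** *Suppose that the underlying undirected graph has a connected spanning subgraph of minimum degree at least $\Delta$ whose edges satisfy $a_{ij}+a_{ji}\ge w/\Delta$. Then $\Lambda\le8/\sqrt w$. In particular, $\Lambda\le8$ on a $\Delta$-regular digraph with rates $1/\Delta$.*

*Proof.* See Appendix D. □

In the accelerated method AccOWG, each node feeds its updates into a linear filter with a real impulse response $K(t)$. We require the Laplace transform $\widehat K$ to be rational and strictly proper. The filter can then be run with $\deg\widehat K$ stored vectors. The pull stage on input $x$ is

$$x(t)=K(t)x-\sum_{\text{firings }(s,e),\ s\le t}K(t-s)\,\mathbf P_e\,x(s-),\qquad \mathbf Rx=\frac{\int_T^{T+1}x(t)\,dt}{\int_T^{T+1}K(t)\,dt}.\tag{8}$$

The push stage defines $\mathbf C$ in the same way, with $\mathbf Q_e$ in place of $\mathbf P_e$. The stages are combined as in Lemma 4.1. Each firing still carries one vector.

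**Theorem 4.5.** *Let Assumptions 3.1 and 4.3 hold, and put $\ell=\log(20M/\gamma)$. There are a filter of degree $\mathcal O(\ell^3)$, depending only on $\Sigma,M,\gamma,\Lambda$, and a time $T$ such that one iteration of AccOWG satisfies (4) and lasts at most*

$$\frac{\Lambda M^2\,\ell^{C}\log n}{g},$$

*where $C$ is an absolute constant. In particular, (5) holds.*

*Proof.* Appendix B reduces the claim to a bound on the noise that the filter feeds back into itself. Appendix C builds the filter from $\Psi$ and proves that bound. □

**Remark 4.6.** The factor $\Lambda$ cannot be dropped. For two nodes with $a_{12}=a_{21}=a\to0$ and $\Sigma=[0,2]$, both $\Lambda$ and $1/g$ are of order $a^{-1/2}$. Their product has the order of the waiting time for the first message.

## 5 General problem

### 5.1 OWGT combines OWG with gradient tracking

Let $\mathcal W$ denote three consecutive iterations of OWG or AccOWG, run on a new time interval at each use. For $Y\in\mathbb R^{n\times d}$, let $\nabla F(Y)$ have rows $\nabla f_i(y_i)$. Take $\eta=1/(2L)$ and $\tau=1/\sqrt{2\kappa}$. Starting from $X^0=Z^0=V^0=0$, **O**ne-**W**ay **G**radient **T**racking (OWGT) iterates

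$$\begin{aligned}
Y^k&=(X^k+\tau Z^k)/(1+\tau),\\
S^k&=\mathcal W\big(V^k+\nabla F(Y^k)\big),\qquad V^{k+1}=S^k-\nabla F(Y^k),\\
X^{k+1}&=\mathcal W\big(Y^k-\eta S^k\big),\\
Z^{k+1}&=\mathcal W\big((1-\tau)Z^k+\tau Y^k-\tfrac\eta\tau S^k\big).
\end{aligned}\tag{9}$$

This outer loop and the idea of its analysis follow the accelerated gradient tracking of Li and Lin [2024]. We give a full proof because our mixing operators contract only in mean square.

### 5.2 Convergence theory of OWGT

**Theorem 5.1.** *Let Assumption 3.1 hold. For every $\kappa\ge1$, the iterates of OWGT satisfy*

$$\frac1n\sum_i\mathbb E\|x_i^k-x^*\|^2\le\frac{2\mathcal L_0}\sigma\Big(1-\frac1{\sqrt{2\kappa}}\Big)^k,$$

*where $\mathcal L_0=f(0)-f(x^*)+\frac\sigma2\|x^*\|^2+\frac1{4Ln}\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$. Reducing this bound by a factor $\varepsilon$ takes $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ gradients per node and, with the faster of OWG and AccOWG, communication time*

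$$\mathcal O\Big(\min\Big\{\frac1\gamma,\ \frac{\Lambda M^2\ell^C\log n}{g}\Big\}\sqrt\kappa\,\log\frac1\varepsilon\Big)$$

*for any $(\Sigma,M)$ satisfying Assumption 4.3. The expected number of messages is at most $n$ times this time.*

*Proof.* See Appendix E. □

## 6 Examples and a lower bound

A *thick ring* has $N$ layers of $m$ nodes each, arranged cyclically. Each node sends to each node $s$ layers ahead at rate $p_s/m$, for $s\in\{1,-1,\dots,-b\}$. We assume that $\sum_sp_s=1$, that the drift $v=\sum_ssp_s$ is nonnegative, and that $N>2b$ is divisible by $4$. Constants in this section may depend on $b$.

**Proposition 6.1.** *On a thick ring, $\mu=\Theta(N^{-2})$, $\gamma=\Theta(v/N+N^{-2})$ and $\Lambda\le12$. Assumption 4.3 holds with $M=1$ and $g=\Omega(1/N)$.*

Call a method a *span method* if it starts from zero and each node forms only linear combinations of its stored vectors, its received vectors, and its own gradients at such points. Memory, local computation and message size are unrestricted.

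**Proposition 6.2.** *On every thick ring and for every $\kappa\ge2$, there is an instance of (1) on $\ell_2$ with the following property. For all small enough $\varepsilon$, every span method needs time $\Omega(N\sqrt\kappa\log\frac1\varepsilon)$ to reach $\mathbb E\|x_i-x^*\|^2\le\varepsilon\|x^*\|^2$ at any node $i$.*

*Proof.* Both propositions are proved in Appendix F. □

On these graphs the network factor in the bounds for DiPGD and ADOM+ is $N^2$. Ours is $\tilde{\mathcal O}(N)$ for every drift, which is optimal up to logarithms. Two cases show the roles of the two methods.

- For the directed ring, $p_1=1$, OWG is already optimal up to a constant.
- For $p_1=\frac23$ and $p_{-2}=\frac13$, no edge has a reverse edge and $1/\gamma=\Theta(N^2)$. Here the whole gain comes from AccOWG.

## 7 Future work

Our results use balanced nonnegative rates, reliable delivery and a common clock. Removing any of these requirements would be useful. We have not optimized the constants or the power of $\ell$, and we have not tested the methods numerically. The lower bound covers thick rings; we do not claim that $g$ is the best rate on every individual graph.

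## A Convergence of OWG

Both $\mathbf R_t$ and $\mathbf C_t$ have mean $\mathbf S_t=e^{-\alpha t\mathbf A}$. The pull estimate below uses an energy computation of the kind found in Frasca and Hendrickx [2013].

**Lemma A.1.** *For $0<\alpha<1$ and $t\ge0$, both $\mathbb E\|(\mathbf R_t-\mathbf S_t)x\|^2$ and $\mathbb E\|(\mathbf C_t-\mathbf S_t)x\|^2$ are at most $\frac\alpha{1-\alpha}\|x\|^2$.*

*Proof.* A pull along $(i,j)$ changes $\|x\|^2$ by $\alpha(x_i^2-x_j^2)-\alpha(1-\alpha)(x_i-x_j)^2$. The first term vanishes after summing against $a_{ij}$, by balance. Jensen's inequality gives

$$\tfrac d{dt}\mathbb E\|\mathbf R_tx\|^2=-\alpha(1-\alpha)\mathbb ED(\mathbf R_tx)\le-\alpha(1-\alpha)D(\mathbf S_tx)=(1-\alpha)\tfrac d{dt}\|\mathbf S_tx\|^2 .$$

Integrating,

$$\mathbb E\,\mathbf R_t^\top\mathbf R_t\preceq(1-\alpha)\mathbf S_t^\top\mathbf S_t+\alpha\mathbf I.\tag{10}$$

This proves the first bound.

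Conditioning on an initial short time interval shows that $\mathbb E\,\mathbf R_t^\top\mathbf R_t=e^{t\mathcal P}(\mathbf I)$ and $\mathbb E\,\mathbf C_t^\top\mathbf C_t=e^{t\mathcal Q}(\mathbf I)$. The generators act on symmetric matrices by

$$\begin{aligned}
\mathcal P(U)&=-\alpha(\mathbf A^\top U+U\mathbf A)+\alpha^2\sum_{i,j}a_{ij}U_{jj}(e_i-e_j)(e_i-e_j)^\top,\\
\mathcal Q(U)&=-\alpha(\mathbf A^\top U+U\mathbf A)+\alpha^2\sum_{i,j}a_{ij}(U_{ii}+U_{jj}-2U_{ij})e_ie_i^\top .
\end{aligned}$$

Put $\mathcal G(U)=U-\alpha\operatorname{diag}U$. We claim that $\mathcal Q\mathcal G=\mathcal G\mathcal P$. For $i\ne k$,

$$\mathcal Q(\mathcal GU)_{ik}=-\alpha(\mathbf A^\top U+U\mathbf A)_{ik}-\alpha^2(a_{ik}U_{kk}+a_{ki}U_{ii})=\mathcal P(U)_{ik}.$$

On the diagonal,

$$\mathcal Q(\mathcal GU)_{ii}=(1-\alpha)\sum_ja_{ij}\big[2\alpha(U_{ij}-U_{ii})+\alpha^2(U_{ii}+U_{jj})\big]=(1-\alpha)\mathcal P(U)_{ii},$$

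where the last equality uses $\sum_ja_{ij}=\sum_ja_{ji}$. This proves the claim. Since $\mathcal G(\mathbf I)=(1-\alpha)\mathbf I$, it follows that

$$(1-\alpha)\,\mathbb E\,\mathbf C_t^\top\mathbf C_t=\mathcal G\big(\mathbb E\,\mathbf R_t^\top\mathbf R_t\big)\preceq\mathbb E\,\mathbf R_t^\top\mathbf R_t .$$

Together with (10), this gives $\mathbb E\,\mathbf C_t^\top\mathbf C_t-\mathbf S_t^\top\mathbf S_t\preceq\frac\alpha{1-\alpha}\mathbf I$. □

*Proof of Theorem 4.2.* The matrix $\bar{\mathbf S}=\frac1T\int_0^T\mathbf S_t\,dt$ fixes $\mathbb 1$ and equals $(\alpha T\mathbf A)^{-1}(\mathbf I-\mathbf S_T)$ on $\mathbb 1^\perp$. Since $\|\mathbf S_T\|\le1$, we have $\|\bar{\mathbf S}-\mathbf J\|\le2/(\alpha T\gamma)=\frac1{10}$. By Lemma A.1 and Minkowski's inequality, $\mathbf Rx$ and $\mathbf Cx$ are within $\frac1{10}\|x\|$ of $\bar{\mathbf S}x$ in root mean square. So (3) holds and Lemma 4.1 applies. Different iterations are independent, which gives (5). □

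## B Analysis of a general filter

The next lemma is a mean-square small-gain argument, in the spirit of control over fading channels [Elia, 2005].

**Lemma B.1.** *Let $r,\rho>0$ and $\widehat K(s)=r/s+\widehat K_0(s)$, where $\widehat K_0$ is real, rational, strictly proper and has no pole in $\operatorname{Re}s\ge-\rho$. Suppose that, for both $\mathbf A$ and $\mathbf A^\top$, the function $\widehat H_0=\widehat K(\mathbf I+\widehat K\mathbf A)^{-1}\Pi$ has no pole in that half-plane and*

$$\max_j\frac1{2\pi}\int_{\mathbb R}D\big(\widehat H_0(\mathrm i\omega-\rho)e_j\big)\,d\omega\le q:=\frac1{600}.\tag{11}$$

*Put $B^2=\int_0^\infty e^{2\rho t}K_0(t)^2dt$. If $T\ge0$ satisfies $e^{-\rho T}(B+\sqrt{n/\mu})\le r/2$, then the matrices $\mathbf R,\mathbf C$ of AccOWG satisfy the hypotheses of Lemma 4.1.*

*Proof.* Write $x(t)=\mathbf X(t)x$ in (8), and let $\mathbf Y(t)$ be the corresponding push matrix. Since $\mathbf P_e\mathbb 1=0$ and $\mathbb 1^\top\mathbf Q_e=0$, we have $\mathbf X(t)\mathbb 1=K(t)\mathbb 1$ and $\mathbb 1^\top\mathbf Y(t)=K(t)\mathbb 1^\top$. Hence $\mathbf R\mathbb 1=\mathbb 1$ and $\mathbb 1^\top\mathbf C=\mathbb 1^\top$.

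*Total noise.* Let $H$ solve $H+K*(\mathbf AH)=K\mathbf I$. Then $H=K\mathbf J+H_0$, where $H_0$ has Laplace transform $\widehat H_0$. Let $\tilde N_e$ be the compensated Poisson process of edge $e$. Separating the compensator in (8) and solving the resulting Volterra equation gives

$$\mathbf X(t)=H(t)-\sum_e\int_0^tH(t-s)\mathbf P_e\mathbf X(s-)\,d\tilde N_e(s).$$

On a bounded interval, $\|\mathbf X\|$ is at most exponential in the number of firings, so all moments are finite. Let $\mathbf X_i$ be the $i$-th row of $\mathbf X$. For a fixed matrix $\mathbf G$, the Itô isometry gives

$$\mathbb E\|\mathbf G(\mathbf X(t)-H(t))\|_F^2=\int_0^t\sum_{i,j}a_{ij}\|\mathbf GH(t-s)e_j\|^2\,\mathbb E\|\mathbf X_i(s)-\mathbf X_j(s)\|^2ds.\tag{12}$$

By Plancherel's theorem and (11), $\int_0^\infty e^{2\rho t}D(H(t)e_j)\,dt\le q$ for every $j$. Apply (12) with $\mathbf G=(\mathbf A+\mathbf A^\top)^{1/2}$, add $D(H(t))$, and integrate against $e^{2\rho t}$. The finite quantity $I(t')=\int_0^{t'}e^{2\rho t}\,\mathbb ED(\mathbf X(t))\,dt$ then satisfies $I(t')\le nq+qI(t')$. Therefore $I(\infty)\le2nq$.

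*Disagreement.* Since $\|\Pi\mathbf X\|_F^2\le D(\mathbf X)/(2\mu)$,

$$\int_T^{T+1}\mathbb E\|\Pi\mathbf X(t)\|_F^2\,dt\le e^{-2\rho T}nq/\mu\le qr^2/4 .$$

*Drift of the mean.* We have $\mathbf JH=K\mathbf J$ and $\|\mathbf JH(t)e_j\|^2=K(t)^2/n$. Extend $K$ by zero to negative times. For $s\ge0$,

$$\int_T^{T+1}K(t-s)^2dt\le2r^2+2B^2e^{-2\rho(T-s)}\le\tfrac52r^2e^{2\rho s}.$$

So (12) with $\mathbf G=\mathbf J$ gives

$$\int_T^{T+1}\mathbb E\|\mathbf J\mathbf X(t)-K(t)\mathbf J\|_F^2\,dt\le\tfrac52r^2I(\infty)/n\le5qr^2 .$$

Also $\int_T^{T+1}K\ge r-Be^{-\rho T}\ge r/2$. By Jensen's inequality, $\mathbb E\|\mathbf R-\mathbf J\|_F^2\le21q<\frac1{25}$.

*Push stage.* We use time reversal, as in the duality between smoothing and potlatch processes [Liggett and Spitzer, 1981]. Expanding the recursion,

$$\mathbf Y(t)=K(t)\mathbf I+\sum_{k\ge1}(-1)^k\sum_{s_1<\dots<s_k\le t}K(t-s_k)\cdots K(s_2-s_1)K(s_1)\,\mathbf Q_{e(s_k)}\cdots\mathbf Q_{e(s_1)},$$

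where $e(s)$ is the edge that fires at time $s$. We have $\mathbf Q_{(i,j)}^\top=\mathbf P_{(j,i)}$, and the map $s\mapsto t-s$ preserves the law of the firings. Hence, for each fixed $t$, the matrix $\mathbf Y(t)^\top$ has the law of $\mathbf X(t)$ on the reversed graph. That graph has gossip matrix $\mathbf A^\top$ and the same $D$ and $\mu$. The bounds above involve only fixed-time moments, so $\mathbb E\|\mathbf C-\mathbf J\|_F^2<\frac1{25}$ as well. □

## C Construction of the accelerated filter

Put $\delta=1/\ell<\frac12$. In this appendix, $a\lesssim b$ means $a\le\ell^Cb$ for an absolute constant $C$, and $a\approx b$ means $a\lesssim b\lesssim a$. Constants in $\mathcal O(\cdot)$ are absolute. By (2) and (7), each of $M$, $1/\gamma$, $1/\mu$ and $\Lambda$ is at most $e^{\mathcal O(\ell)}$.

### C.1 Energy of a resolvent

**Lemma C.1.** *Let $\lambda>0$, $|z|\le\lambda$, $M'\ge1$ and $\|(z\mathbf I+\mathbf A)^{-1}\|\le M'/\lambda$. Then $u=(z\mathbf I+\mathbf A)^{-1}\Pi e_j$ satisfies*

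$$D(u)\le74M'^2\min\{\Lambda\lambda^{-1/2},\lambda^{-2}\}.$$

*Proof.* The second bound follows from $D(u)\le4\|u\|^2$. For the first, put $\mathcal N(y)=\lambda\|y\|^2+\frac12D(y)$ and $\beta=\Lambda\lambda^{-1/2}$. By (7), $|y_j|^2\le\beta\mathcal N(y)$ for $y\perp\mathbb 1$.

The vector $v=(\lambda\mathbf I+\mathbf A)^{-1}\Pi e_j$ satisfies $\mathcal N(v)=v_j$, so $\mathcal N(v)\le\beta$. The resolvent identity $u=v+(\lambda-z)(z\mathbf I+\mathbf A)^{-1}v$ gives $\|u\|\le3M'\|v\|$. Therefore

$$\mathcal N(u)=\operatorname{Re}u_j+(\lambda-\operatorname{Re}z)\|u\|^2\le\sqrt{\beta\mathcal N(u)}+18M'^2\beta .$$

It follows that $\mathcal N(u)\le37M'^2\beta$. □

### C.2 An ideal filter

We use the Koebe estimates [Pommerenke, 1992, Theorem 1.3 and Corollary 1.4]. If $\psi$ is univalent on the unit disc $\mathbb D$ and $|w|=t<1$, then

$$\frac{1-t}{(1+t)^3}\le\frac{|\psi'(w)|}{|\psi'(0)|}\le\frac{1+t}{(1-t)^3},\qquad \frac{|\psi(w)-\psi(0)|}{|\psi'(0)|}\le\frac t{(1-t)^2},\qquad \frac14\le\frac{\operatorname{dist}(\psi(w),\partial\psi(\mathbb D))}{(1-t^2)|\psi'(w)|}\le1 .$$

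The equation $w+1/w=2+s^2$ defines a conformal map $w(s)$ from $\{\operatorname{Re}s>0\}$ onto $\{|w|>1\}\setminus(-\infty,-1)$. Let $h(s)=\Psi(w(s))$, and let $\Omega$ be the image of $h$.

By symmetry, $\Psi$ maps $(1,\infty)$ increasingly onto $(0,\infty)$, and it maps $(-\infty,-1)$ into the negative axis. So $\Omega$ contains the open right half-plane and omits $-\Sigma$, which contains $0$. In particular, $\operatorname{dist}(h(x),\partial\Omega)=h(x)$ for $x>0$.

Apply the Koebe estimates to $\psi(w)=h\big(x\frac{1+w}{1-w}\big)$, for which $\psi'(0)=2xh'(x)$. At $w=0$ they give

$$\tfrac12h(x)\le xh'(x)\le2h(x).$$

Thus $h(x)/\sqrt x$ is nondecreasing and $h(x)/x^2$ is nonincreasing. The limit of $h(x)/x^2$ at infinity is the capacity of $\Sigma$, which is at least $\frac14$ because $\Sigma\supseteq[0,1]$.

The point $s=xe^{\mathrm i\theta}$ corresponds to $w=\mathrm i\tan(\theta/2)$. If $|\theta|\le(1-\frac\delta2)\frac\pi2$, then $1-|w|\gtrsim1$. In this sector the Koebe estimates, together with $0\notin\Omega$, give

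$$\operatorname{dist}(h(s),\partial\Omega)\approx|h(s)|\approx|sh'(s)|\approx h(|s|)\ge|s|^2/4.\tag{13}$$

Fix $c_0\in(0,1]$ with $c_0\approx1$ such that $\operatorname{dist}(h(s),-\Sigma)\ge c_0|h(s)|$ in this sector. Define $s_0>0$ by $h(s_0)=c_0\gamma/8$. By (6), $h(s_\gamma)=\gamma$ for $s_\gamma=2\sinh(g/2)\in[g,2g]$. Monotonicity of $h(x)/\sqrt x$ gives $(c_0/8)^2s_\gamma\le s_0\le s_\gamma$. Now set

$$\varphi(\zeta)=h(\zeta^{1-\delta})-h(s_0).$$

This function is univalent on $|\arg\zeta|<(1+\delta)\frac\pi2$. Its only zero is $\zeta_0=s_0^{1/(1-\delta)}$. Since $|\log s_0|=\mathcal O(\ell)$, we have $\zeta_0\approx g$. By (13), the residue $r_0=1/\varphi'(\zeta_0)$ of $1/\varphi$ is positive and satisfies $r_0\approx g/\gamma$.

Let $\vartheta=(1+\frac\delta2)\frac\pi2$. For $|\arg\zeta|\le\vartheta$, estimate (13) applies to $s=\zeta^{1-\delta}$. With $\lambda(\zeta)=|h(s)|+\gamma$, we claim that

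$$|\varphi(\zeta)|\le\lambda(\zeta),\qquad \lambda(\zeta)\gtrsim|\zeta|^{2-2\delta},\qquad \|(\varphi(\zeta)\mathbf I+\mathbf A)^{-1}\|\lesssim M/\lambda(\zeta).\tag{14}$$

The first bound is immediate, and the second follows from (13). For the third there are two cases.

- If $|h(s)|\le\gamma/4$, then $|\varphi(\zeta)|\le\gamma/2$. By the definition of $\gamma$, the resolvent has norm at most $2/\gamma$.
- If $|h(s)|>\gamma/4$, then $\operatorname{dist}(\varphi(\zeta),-\Sigma)\ge c_0|h(s)|/2$, and Assumption 4.3 applies.

### C.3 Rational approximation

The ideal transfer function $1/\varphi$ need not be rational. We approximate it by the multipole expansion of Greengard and Rokhlin [1987]. Put $\rho_0=\zeta_0/2$ and

$$F(\zeta)=\frac1{\varphi(\zeta)}-\frac{r_0}{\zeta-\zeta_0}.$$

**Lemma C.2.** *For every fixed $C_1>0$ there is a real, strictly proper rational function $\tilde F$ of degree $\mathcal O(\ell^3)$, with poles in $\operatorname{Re}\zeta\le\rho_0/2$, such that for $\operatorname{Re}\zeta\ge\rho_0$,*

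$$|\tilde F(\zeta)-F(\zeta)|\le e^{-C_1\ell}|\zeta|^{-3/4},\qquad|\tilde F(\zeta)|\le e^{\mathcal O(\ell)}|\zeta|^{-3/4}.$$

*Proof.* Let $\Gamma=\{\rho_0/2+te^{\pm\mathrm i\vartheta}:t\ge0\}$. On $\Gamma$, the modulus $|w|$ is within a factor $2$ of $\rho_0/2+t$. The function $F$ is analytic on $\Gamma$ and to its right.

Let $w$ lie on $\Gamma$, or to its right with $|w|\ge2\zeta_0$. The disc of radius $\delta|w|/4$ about $w$ lies in the sector where $\varphi$ is univalent, and it omits $\zeta_0$. The Koebe estimates and (13) give

$$|\varphi(w)|\ge\delta|w\varphi'(w)|/16\gtrsim|w|^{2-2\delta}.$$

Hence $|F(w)|\le e^{\mathcal O(\ell)}/|w|$ at these points. For $\operatorname{Re}\zeta\ge\rho_0$, Cauchy's formula therefore gives

$$F(\zeta)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{F(w)}{w-\zeta}\,dw .$$

Comparing real parts shows that $|w-\zeta|\ge\delta|w|/2$ on $\Gamma$. By the triangle inequality, $|w-\zeta|\gtrsim|w|^{1/4}|\zeta|^{3/4}$. In particular, $|F(\zeta)|\le e^{\mathcal O(\ell)}|\zeta|^{-3/4}$.

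Discard the part of $\Gamma$ with $t>t_*$. Cut the rest, symmetrically about the real axis, into $\mathcal O(\delta^{-1}\log(2+t_*/\rho_0))$ segments, each lying within $\delta|w_j|/4$ of one of its points $w_j$. On the $j$-th segment replace $1/(w-\zeta)$ by

$$\sum_{k=0}^{k_*-1}\frac{(w_j-w)^k}{(w_j-\zeta)^{k+1}}.$$

This geometric series has ratio at most $\frac12$ in modulus, so the relative error is at most $2^{-k_*}$. Integration produces a real, strictly proper rational function $\tilde F$ with poles of order at most $k_*$ at the points $w_j$. It satisfies

$$|\tilde F(\zeta)-F(\zeta)|\le e^{\mathcal O(\ell)}\big(2^{-k_*}+t_*^{-1/4}\big)|\zeta|^{-3/4}.$$

Take $k_*$ and $\log t_*$ to be large enough multiples of $\ell$. There are then $\mathcal O(\ell^2)$ segments, and the degree is $\mathcal O(\ell^3)$. □

### C.4 Proof of Theorem 4.5

Let $G(\zeta)=r_0/(\zeta-\zeta_0)+\tilde F(\zeta)$, so that $G-1/\varphi=\tilde F-F$. Take $\operatorname{Re}\zeta\ge\rho_0$ with $\zeta\ne\zeta_0$. By (14), $\|(\mathbf I+\mathbf A/\varphi)^{-1}\|\lesssim M$. Recall also that $\|\mathbf A\|\le2$ and $1/\rho_0\le e^{\mathcal O(\ell)}$.

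Choose the absolute constant $C_1$ large enough. A Neumann series then shows that $\mathbf I+G\mathbf A$ is invertible, with inverse of norm $\lesssim M$. Moreover, the difference

$$G(\mathbf I+G\mathbf A)^{-1}-(\varphi\mathbf I+\mathbf A)^{-1}=(\tilde F-F)(\mathbf I+G\mathbf A)^{-1}(\mathbf I+\mathbf A/\varphi)^{-1}$$

has norm at most $\rho_0^{1/4}|\zeta|^{-3/4}$. In particular, $G(\mathbf I+G\mathbf A)^{-1}$ has no pole in $\operatorname{Re}\zeta\ge\rho_0$, including at $\zeta_0$.

On the line $\zeta=\rho_0+\mathrm i\omega$, Lemma C.1 and (14) now give

$$\int_{\mathbb R}D\big(G(\mathbf I+G\mathbf A)^{-1}\Pi e_j\big)\,d\omega\lesssim\Lambda M^2\!\int_0^1\frac{d\omega}{\omega^{1-\delta}}+M^2\!\int_1^\infty\frac{d\omega}{\omega^2}+\int_{\mathbb R}\frac{\rho_0^{1/2}\,d\omega}{|\rho_0+\mathrm i\omega|^{3/2}}\lesssim\Lambda M^2.\tag{15}$$

The same estimates hold for $\mathbf A^\top$, which has the same $D$, $\gamma$ and resolvent norms.

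It remains to slow the filter down. For $0<\nu\le1$, set

$$\widehat K(s)=G(\zeta_0+s/\nu),\qquad\rho=\nu\rho_0,\qquad r=\nu r_0 .$$

This change of variables multiplies the integral in (15) by $\nu$. So (11) holds for some $\nu\approx1/(\Lambda M^2)$, and then $\rho\approx g/(\Lambda M^2)$.

By Lemma C.2 and Plancherel's theorem, $B\le e^{\mathcal O(\ell)}$. The same bound holds for $1/r$ and $1/\mu$. Lemma B.1 therefore applies with $T=\mathcal O((\ell+\log n)/\rho)$. An iteration lasts $2(T+1)\lesssim\Lambda M^2(\log n)/g$, and Lemma 4.1 completes the proof. □

## D Bound on the constant $\Lambda$

The argument follows Lyons and Oveis Gharan [2018]. After scaling and taking real parts, we may assume that $u$ is real and $u_j=1$. We must show that $\|u\|^2D(u)\ge w/64$.

Let $U=\{i:u_i>\frac12\}$. Its complement is nonempty because $u\perp\mathbb 1$. Let $k\ge1$ be the distance in the subgraph from $j$ to this complement. Cauchy–Schwarz along a shortest path gives $D(u)\ge w/(4\Delta k)$. Since $\|u\|^2\ge|U|/4$, it is enough to have $|U|\ge\Delta k/4$.

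If $k\ge2$, consider the path vertices at distances $0,3,6,\dots\le k-2$ from $j$. Their neighbourhoods are disjoint and lie in $U$. Hence $|U|\ge\Delta\lceil(k-1)/3\rceil\ge\Delta k/4$.

If $k=1$ and $|U|<\Delta/4$, then at least $\Delta/2$ neighbours of $j$ lie outside $U$. In this case $D(u)\ge w/8$ and $\|u\|\ge1$. □

## E Convergence of OWGT

In this appendix, $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ for $X\in\mathbb R^{n\times d}$. By (4), $\mathcal W$ preserves the average of the rows and $\mathbb E\|\Pi\mathcal WX\|^2\le\frac1{64}\|\Pi X\|^2$.

Drop the index $k$, mark the next iterate by $+$, and let $x,y,z,s$ be the averages of the rows of $X,Y,Z,S$. The rows of $V$ always average to zero. Therefore

$$s=\tfrac1n\sum_i\nabla f_i(y_i),\qquad x^+=y-\eta s,\qquad z^+=v-\tfrac\eta\tau s,\quad\text{where }v=(1-\tau)z+\tau y .$$

*The averaged iterates.* Define the affine function $m(u)=\frac1n\sum_i[f_i(y_i)+\langle\nabla f_i(y_i),u-y_i\rangle]$, whose gradient is $s$. Put $\Delta=\frac1{2L}\|\nabla F(\mathbb 1x^\top)-\nabla F(Y)\|^2$. Smoothness and strong convexity give

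$$\begin{aligned}
f(x^+)&\le m(y)-\tfrac{3\eta}4\|s\|^2+\tfrac L2\|\Pi Y\|^2,\\
m(x)&\le f(x)-\Delta,\\
m(x^*)&\le f(x^*)-\tfrac\sigma2\|y-x^*\|^2 .
\end{aligned}$$

Since $\tau^2=\eta\sigma$,

$$\tfrac\sigma2\|z^+-x^*\|^2\le(1-\tau)\tfrac\sigma2\|z-x^*\|^2+\tau\tfrac\sigma2\|y-x^*\|^2-\tau\langle s,v-x^*\rangle+\tfrac\eta2\|s\|^2 .$$

Also $y-\tau v=(1-\tau)x$, so $m(y)-\tau\langle s,v-x^*\rangle=(1-\tau)m(x)+\tau m(x^*)$. For $\Phi=f(x)-f(x^*)+\frac\sigma2\|z-x^*\|^2$, these relations yield

$$\Phi^+\le(1-\tau)(\Phi-\Delta)-\tfrac\eta4\|s\|^2+\tfrac L2\|\Pi Y\|^2.\tag{16}$$

*The consensus errors.* Let $U=V+\nabla F(\mathbb 1x^\top)$. Then

$$S=\mathcal W\big(U+\nabla F(Y)-\nabla F(\mathbb 1x^\top)\big),\qquad U^+=S+\nabla F(\mathbb 1(x^+)^\top)-\nabla F(Y).$$

Let $e_X,e_Y,e_Z,e_U,e_S$ be the expectations of $\|\Pi X\|^2$, $\|\Pi Y\|^2$, $\tau^2\|\Pi Z\|^2$, $\eta^2\|\Pi U\|^2$ and $\eta^2\|\Pi S\|^2$. Using (9), $2L\eta=1$ and $\|\mathbb 1(x^+)^\top-Y\|^2=\eta^2\|s\|^2+\|\Pi Y\|^2$, we obtain

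$$\begin{gathered}
e_Y\le2(e_X+e_Z),\qquad e_S\le\tfrac1{32}(e_U+\eta\,\mathbb E\Delta),\qquad e_U^+\le2e_S+\tfrac12\big(\eta^2\mathbb E\|s\|^2+e_Y\big),\\
64e_X^+\le2(e_Y+e_S),\qquad64e_Z^+\le3(e_Z+e_Y+e_S).
\end{gathered}$$

*The Lyapunov function.* Set $\mathcal L=\mathbb E\Phi+L[64(e_X+e_Z)+e_U]$. Its initial value is $\mathcal L_0$. When the bounds above are added to (16), the terms in $\|s\|^2$ cancel, and

$$\begin{aligned}
\mathcal L^+&\le(1-\tau)\mathbb E(\Phi-\Delta)+L(3e_Z+6e_Y+7e_S)\\
&\le(1-\tau)\mathbb E\Phi-\big(1-\tau-\tfrac7{64}\big)\mathbb E\Delta+15L(e_X+e_Z)+\tfrac7{32}Le_U\\
&\le(1-\tau)\mathcal L .
\end{aligned}$$

The last step uses $1-\tau>\frac14$. Finally,

$$\mathbb E\|X-\mathbb 1(x^*)^\top\|^2=\mathbb E\|x-x^*\|^2+e_X\le2\mathcal L/\sigma .$$

Each iteration of (9) uses one gradient per node and nine iterations of OWG or AccOWG. The complexity bounds follow from Theorems 4.2 and 4.5. □

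## F Analysis of thick rings

*Proof of Proposition 6.1.* Nonnegative drift implies $p_1\ge\frac12$. Lemma 4.4, applied to the edges between consecutive layers with $\Delta=m$ and $w=\frac12$, gives $\Lambda\le12$.

Let $\Psi(w)=\sum_sp_sw^s-1$. For distinct $w,w'$ outside the closed unit disc and $s\ge1$, we have $|w^{-s}-w'^{-s}|<s|w-w'|$. Since $v\ge0$, the map $\Psi$ is univalent there. Define $-\Sigma$ as the complement of its image.

The set $\Sigma$ is compact, connected and symmetric, and its complement is connected. Its boundary $-\Psi(\{|w|=1\})$ lies in $\{|z-1|\le1\}$, so $\Sigma$ does too. By injectivity and symmetry, $\Psi$ takes real values only at real points. These values are positive for $w>1$ and below $-1$ for $w<-1$. Hence $[0,1]\subseteq\Sigma$.

The matrix $\mathbf A$ is normal. Its eigenvalues on $\mathbb 1^\perp$ are $-\Psi(e^{2\pi\mathrm ik/N})$ for $0<k<N$, together with $1$ if $m>1$. They lie in $\Sigma$, so $M=1$.

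For $|\xi|\le\pi$ we have $-\operatorname{Re}\Psi(e^{\mathrm i\xi})=\Theta(\xi^2)$ and $\operatorname{Im}\Psi(e^{\mathrm i\xi})=v\xi+\mathcal O(\xi^2)$. This gives the stated orders of $\mu$ and $\gamma$. Finally, $\gamma=\Psi(e^g)\le vg+\mathcal O(g^2)$, which forces $g=\Omega(1/N)$. □

*Proof of Proposition 6.2.* We split Nesterov's quadratic as in Scaman et al. [2017]. Let $U_0$ and $U_1$ be two opposite quarters of the ring. A path from either set to the other has at least $N/(4b)$ edges.

Write $x_{[k]}$ for the coordinates of $x\in\ell_2$, with the convention $x_{[0]}=1$. For $i\in U_a$, $a\in\{0,1\}$, put

$$f_i(x)=\frac\sigma2\|x\|^2+\frac{L-\sigma}4\sum_{k\ge0,\ k\equiv a\ (\mathrm{mod}\ 2)}(x_{[k]}-x_{[k+1]})^2 .$$

For the other nodes put $f_i(x)=\frac\sigma2\|x\|^2$. All these functions are $L$-smooth and $\sigma$-strongly convex. The minimizer is $x^*_{[k]}=e^{-\beta k}$, where $2\cosh\beta=2+8/(\kappa-1)$. In particular, $\beta\le4/\sqrt\kappa$.

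A vector supported on the first $k$ coordinates has squared error at least $e^{-2\beta k}\|x^*\|^2$. A gradient can extend this support only by one coordinate, and only at a node of $U_{k\bmod2}$. Leaving the first $k$ coordinates therefore requires a time-ordered chain of messages that crosses between the two sets $k$ times. Such a chain has at least $j=\lceil kN/(4b)\rceil$ messages.

Every node has out-rate $1$, so the expected number of chains of length $j$ in $[0,t]$ is at most $nt^j/j!$. For $t\le j/(2e)$, this is at most $n2^{-j}$.

Take $k=\lfloor\log(1/(4\varepsilon))/(2\beta)\rfloor$. For small $\varepsilon$ we have $n2^{-j}\le\frac12$. Up to time $j/(2e)=\Omega(N\sqrt\kappa\log\frac1\varepsilon)$, the expected squared error at every node is then at least $\frac12e^{-2\beta k}\|x^*\|^2\ge2\varepsilon\|x^*\|^2$. □
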